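# Finding a Dense Submatrix among Many Near Ties: A Gap-Dependent Recovery Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the densest submatrix problem for an $M\times N$ binary matrix drawn from a block model with heterogeneous probabilities. Existing guarantees for finding an $m\times n$ block through its density require it to lead every competitor by about $\sqrt{(M+N)/(mn)}$, however few competitors come that close. We show that the dimension can be replaced by the position of the competitor in the ranking. A lead of order $\sqrt{r/(mn)}$ over the $r$th closest row or column suffices for exact recovery in polynomial time, provided no lead is below the statistical limit $\sqrt{\log(M+N)/\min\{m,n\}}$.

For a block of side $\Theta(\sqrt N)$ in an $N\times N$ matrix, this lowers the smallest admissible lead from a constant to $N^{-1/4}\sqrt{\log N}$. The algorithm is a successive elimination scheme built on a convex reweighting program. We prove that the nuclear norm relaxation does not attain this threshold for any value of its regularization parameter. We also show that, for square problems, improving the order of the threshold would improve the conjectured computational threshold for a single planted block.

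## 1 Introduction

The *densest submatrix problem* asks which $m$ rows and $n$ columns of a binary matrix span the largest number of ones. It contains the biclique problem and is NP-hard. It becomes tractable when a dense enough block is planted in a random matrix, and a standard tool for such instances is nuclear norm minimization [2, 7, 10].

Olanubi, Agar and Ames [17] extended this theory to matrices made of many blocks, each with its own probability. Their guarantee measures the lead of the target block by one number, the margin $p_{11}-p^*$ over the next most probable block. For a dense $N\times N$ matrix, this margin must be at least of order $\sqrt{N\log N/(mn)}$.

A factor $\sqrt N$ is believed to be unavoidable when the whole background has probability $p^*$ [10, 18]. In a heterogeneous matrix, however, only a few rows and columns may be nearly tied with the target, while the others trail by a whole range of margins. This suggests a question. *Must a near tie with a few competitors be paid for at the price of the whole matrix? If not, which function of the margins governs efficient recovery?*

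### 1.1 Contributions

We answer both parts of the question in the model of [17].

**Definition 1.1 (Planted submatrix model).** Let $(U_r)$ and $(V_s)$ be partitions of $[M]$ and $[N]$. The entries of $A\in\{0,1\}^{M\times N}$ are independent, and $A_{ij}$ has mean $p_{rs}$ for $(i,j)\in U_r\times V_s$. The target block is $(U,V)=(U_1,V_1)$. We write
$$m=|U|,\qquad n=|V|,\qquad q=p_{11},\qquad L=M+N,\qquad n_*=\min\{m,n\}.$$
The model is *balanced* if each partition has $k$ parts, all of size $m$.

In general we place no restriction on the number or sizes of the parts. They may be singletons.

**Definition 1.2 (Gaps).** A *line* is a row or a column. The *gap* of a row in $U_r$ is $q-p_{r1}$, and the gap of a column in $V_s$ is $q-p_{1s}$. We list the gaps of the lines outside $U$ and $V$ as
$$\delta_{(1)}\le\delta_{(2)}\le\dots\le\delta_{(L-m-n)}.$$

Throughout, *with high probability* (w.h.p.) means with probability $1-O(L^{-10})$. We first state the result for the balanced model.

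**Theorem 1.1 (Recovery in the balanced model).** *There is an absolute constant $c$ with the following property. Let $A$ be drawn from the balanced model and let $p^*=\max_{(r,s)\neq(1,1)}p_{rs}$. Let $\Delta_1\le\dots\le\Delta_{2k-2}$ be the margins of $p_{11}$ over the other blocks in the first block row and block column. Suppose that*
$$p_{11}-p^*\ge c\sqrt{\frac{\log N}{m}}\qquad\text{and}\qquad \Delta_r\ge c\sqrt{\frac{p_{11}\,r}{m}}\quad\text{for every }r.$$
*Then w.h.p. $(U,V)$ is the unique densest $m\times m$ submatrix, and a randomized polynomial-time algorithm given only $A$ and $m$ finds it.*

For dense matrices, Theorem 1.1 of [17] requires every margin to be at least of order $\sqrt{k\log N/m}$. Here the $r$th closest block needs only $\sqrt{\max\{r,\log N\}/m}$. When $m$ is a large multiple of $\sqrt N$, the margins may therefore fill the whole range from $N^{-1/4}\sqrt{\log N}$ up to a constant.

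Section 2 states the general theorem and two lower bounds. Section 3 describes the algorithm, and Sections 4 and 5 contain the proofs.

## 2 Recovery under Unequal Gaps

### 2.1 A Sufficient Condition for Perfect Recovery

Other blocks may be as dense as the target, or denser. To single out the target, we give the algorithm one of its entries, called the *seed*. This costs only a polynomial factor, because all $MN$ seeds can be tried.

**Theorem 2.1.** *There is an absolute constant $c$ with the following property. Let $A$ be drawn from the planted submatrix model, let $\sigma^2\in[q,1]$, and suppose that*
$$\delta_{(r)}\ \ge\ c\,\max\left\{\sqrt{\frac{\sigma^2\,r}{mn}},\ \sqrt{\frac{\log L}{n_*}}\right\}\qquad\text{for every }r. \tag{2.1}$$

1. *Given $A,m,n,\sigma^2$ and a fixed seed $(i_0,j_0)\in U\times V$, the algorithm of Section 3 runs in polynomial time and returns $(U,V)$ w.h.p. Trying all seeds gives a list of at most $MN$ submatrices that contains $(U,V)$ w.h.p.*
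2. *Suppose also that $q-p_{rs}\ge c\sqrt{\log L/n_*}$ for all $(r,s)\ne(1,1)$. Then w.h.p. $(U,V)$ is the unique densest $m\times n$ submatrix, so it is the densest member of the list.*

Part 1 assumes nothing about the blocks $(r,s)$ with $r,s\ge2$. The parameter $\sigma^2$ need not be known, since one can try every power of two in $[1/L,1]$. In the balanced model $\delta_{(r)}=\Delta_{\lceil r/m\rceil}$, so Theorem 1.1 follows after enlarging $c$.

### 2.2 A Limitation of the Nuclear Norm Relaxation

After its auxiliary variable is eliminated, the relaxation studied in [17] reads
$$\min\Big\{\|X\|_*+\gamma\sum_{A_{ij}=0}X_{ij}\ :\ \sum_{i,j}X_{ij}=mn,\ \ 0\le X_{ij}\le1\Big\}. \tag{2.2}$$
Its dependence on the smallest gap is not an artifact of the analysis.

**Theorem 2.2.** *Let $M=N$ and $\sqrt N\le m=n\le N/4$, and let both partitions have parts of sizes $m$, $m$ and $N-2m$. Let $p_{11}=3/4$ and $p_{12}=p_{21}=p_{22}=3/4-\delta$, and let all other probabilities be $1/2$. If*
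$$\frac1{\sqrt m}\le\delta<\frac{\sqrt N}{20\,m},$$
*then w.h.p. there is no $\gamma\ge0$ for which the indicator matrix of $U\times V$ is optimal in (2.2).*

For $m=\lceil6c\sqrt N\rceil$, the relaxation thus needs a constant $\delta$. Theorem 2.1 applies to this model as soon as $\delta\ge c\sqrt{\log(2N)/m}$.

### 2.3 Optimality of the Condition

Consider square problems, with $M=N$, $m=n$ and $q\le1/2$. Fix a profile
$$c\sqrt{\log L/m}\le d_1\le\dots\le d_{N-m}\le q/2.$$
Let $\mathcal C$ be the class of models in which, for every $r$, the $r$th smallest gap among the outside rows and the $r$th smallest gap among the outside columns are both at least $d_r$. Put
$$\eta=\min_r \frac{d_r\,m}{\sqrt{qr}}.$$
If $\eta\ge\sqrt2\,c$, then Theorem 2.1 covers all of $\mathcal C$. The next statement is a converse.

**Proposition 2.3.** *Suppose an algorithm running in time $\mathrm{poly}(N)$ outputs, for every model in $\mathcal C$, a list that contains the target w.h.p. Then a single $m\times m$ block of probability $q$, planted in an $N'\times N'$ matrix with constant background probability $p$, can be recovered w.h.p. in time $\mathrm{poly}(N)$, for some $N'\le N$ and $p\in[q/2,q)$ with*
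$$\frac{(q-p)^2m^2}{p(1-p)N'}\le4\eta^2. \tag{2.3}$$

Polynomial-time recovery is conjectured to be impossible when the left side of (2.3) tends to zero [10]. For the symmetric version of the problem, Sohn and Wein [18] prove lower bounds against low-degree polynomials when this ratio is bounded below $1/e$. Subject to the conjecture, and for $m\ge N^{\Omega(1)}$, no sequence of profiles with $\eta\to0$ is tractable. In this sense the first term of (2.1) has the right order for every $r$.

For constant $q\in(0,1)$, the second term is needed by every algorithm, already for a single planted block [10].

### 2.4 Relationship with Existing Recovery Guarantees

**Convex relaxations.** Theorem 2.1 of [17] requires every other block to have area at least $mn$. It also requires a margin at least as large as (2.1) with $r$ replaced by $L\log L$, with $\log L$ replaced by $\log^3L$, and with $\sigma^2$ replaced by $p^*/(1-p^*)$. When $p^*\ge q/2$, these hypotheses imply ours up to constants. When $p^*\ll q$, their variance factor is better than ours, but then there are no near ties. For dense models with two probabilities, Chen and Xu [10] obtain (2.1) with $r$ replaced by $L$.

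**Spectral methods.** McSherry [16] and Vu [20] treat general probability matrices. Vu's basic condition asks that distinct mean rows be at distance of order $\sigma\sqrt{N/s}+\sqrt{\log N}$, where $s$ is the size of the smallest part. For a row that differs from the rows of $U$ only on $V$, this is at least as demanding as (2.1) with $r$ replaced by $N$. These results can also exploit differences outside $V$, which we do not.

**Recursive methods.** Ailon, Chen and Xu [1] and Zurek and Chen [21] lower the effective dimension by removing clusters that they have recovered exactly. This is the closest precedent for our scheme. Their models have one gap and clusters of unequal sizes. Here the gaps are unequal, and the discarded lines need not belong to any recoverable cluster.

**Arbitrary backgrounds.** Charikar, Steinhardt and Valiant [9] allow the part of a graph away from the target to be adversarial. For dense graphs they need a uniform gap of about $N/m^{3/2}$. For cliques, Błasiok et al. [6] reach size $\sqrt N\log^2N$. Those adversaries see the noise, whereas our entries are independent.

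**Best-arm identification.** The first part of (2.1) bounds $\max_r r/\delta_{(r)}^2$. This is the complexity measure $H_2$ that Audibert, Bubeck and Munos [3] use for finding the best arm of a bandit, also by successive elimination. A bandit algorithm can draw fresh samples from any arm. Here the gap of a row is visible only on the unknown set $V$, and one matrix must serve for all rounds.

## 3 The Algorithm

We write $\|\cdot\|$ for the Euclidean and spectral norms, $A[R,S]$ for a submatrix, and $E=A-\mathbf EA$. The rows in $U$ have a common mean vector $\mu\in[0,q]^N$.

Each round estimates $\mu$ on the surviving columns and discards the columns whose estimates are smallest. It treats the rows in the same way. The matrix shrinks by a factor of four in each dimension, which halves the noise level. Condition (2.1) ensures that the improved accuracy is enough to shrink it again.

### 3.1 A Convex Reweighting Program

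Since $\mathbf EA$ may have full rank, the leading singular vectors of $A$ need not give a small subspace close to $\mu$. We reweight the rows first.

Let $a_1,\dots,a_K\in\mathbb R^d$, let $5\le g\le K$ be an integer, and let $\tau>0$. Put $\alpha=g/2$ and define
$$\varphi(\lambda)=\int_0^\lambda\min\Big\{\frac1{(1-z)_+},\ \frac\alpha z\Big\}\,dz,\qquad G(x)=\frac1{\tau^2}\sum_{i=1}^Ke^{-x_i}a_ia_i^T.$$
Consider the program
$$\min_{x\ge0}\ \sum_{i=1}^Kx_i+\operatorname{Tr}\varphi(G(x)). \tag{3.1}$$
Let $\hat x$ be a feasible point whose value is within $1$ of the optimum. Let $\Pi$ be the orthogonal projection onto the eigenvectors of $G(\hat x)$ with eigenvalue at least $3$.

**Lemma 3.1.** *Program (3.1) is convex, and $\operatorname{rank}\Pi\le4K/g$.*

*Suppose further that $a_i=\mu+e_i$ for $i$ in a set $I$ of size $g$, where the $e_i$ are independent and centered, with covariance matrices of norm at most $\sigma^2$. Suppose that the other $a_i$ are deterministic and that $\tau^2\ge2\sigma^2(K+d)$. Let $E_I$ be the matrix with rows $e_i^T$. Then, outside an event of probability at most $e^{-g}$, the bound $\|E_I\|\le\tau$ implies*
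$$\|\mu-\Pi\mu\|\le3e^7\,\tau/\sqrt g.$$

The proof is in Appendix A. Optimizing over logarithmic weights follows the computation of radial isotropic position [13, 14]. The term $1/(1-z)$ is a barrier of the kind used in [5, 19].

### 3.2 Choice of Parameters

Fix a small absolute constant $\varepsilon>0$, and then take $c$ large in terms of $\varepsilon$. Constants in $O(\cdot)$ depend on neither. We may assume that some line lies outside the target, so (2.1) gives $n_*\ge c^2\log L$.

Let $J\ge0$ be the least integer with $2^{-J}\le c\sqrt{\log L/n_*}$. For $0\le\ell\le J$, set
$$t_\ell=2^{-\ell},\quad \tau_\ell=\varepsilon t_\ell\sqrt{mn},\quad s_\ell=\Big\lceil\frac{\varepsilon\tau_\ell^2}{\sigma^2}\Big\rceil,\quad f_\ell=\varepsilon2^{\ell-J},\quad h_\ell=\Big\lceil\frac{32\log(2/f_\ell)}{t_\ell^2}\Big\rceil.$$
Put $\theta=\tau_J$. The choice of $J$ gives
$$t_J\le\delta_{(1)},\qquad t_J^2\ge\frac{c^2\log L}{4n_*},\qquad\theta^2\ge\frac{\varepsilon^2c^2}8(m+n)\log L. \tag{3.2}$$

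Let $\nu(t)$ be the number of outside lines with gap at most $t$. By (2.1), $\nu(t)\le t^2mn/(c^2\sigma^2)$. Hence, for large $c$,
$$m+n\le\frac{s_\ell}{100},\qquad\nu(t_\ell)\le\frac{s_\ell}{100},\qquad\sigma^2s_\ell\le2\varepsilon\tau_\ell^2,\qquad L=m+n+\nu(1)\le s_0. \tag{3.3}$$
Also $\sum_\ell h_\ell=O(t_J^{-2}\log(1/\varepsilon))$. So (3.2) gives
$$\sum_\ell f_\ell\le2\varepsilon,\qquad\sum_\ell h_\ell\log L\le\varepsilon n_*,\qquad\frac{\log L}{f_\ell}\le\varepsilon^2t_\ell^2n_*. \tag{3.4}$$

### 3.3 Elimination and Refinement

Ties are broken by a fixed rule. A run that cannot carry out a step aborts.

**Algorithm 1 (Elimination).** Assign each row independently and uniformly to one of two halves $B_1,B_2$, and split the columns likewise. Start with $R=[M]\setminus\{i_0\}$ and $S=[N]\setminus\{j_0\}$. For $\ell=0,\dots,J$, do the following.

1. *Subspace.* Compute $\Pi$ from the rows of $A[R\cap B_1,S]$, with $g=\lceil m/4\rceil$ and $\tau=\tau_\ell$.
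2. *Candidates.* Let $\mathcal K=\{A[R,S]^Tw:\ 0\le w_i\le1/g,\ \sum_iw_i=1\}$. For each row $a$ of $A[R\cap B_2,S]$, the point of $\mathcal K$ nearest to $\Pi a$ is a candidate.
3. *Validation.* Mark each column of $A$ independently with probability $f_\ell$. Select the candidate $y=A[R,S]^Tw$ that minimizes $\sum_j(y_j-A_{i_0j})^2$, where the sum runs over the marked $j\in S$.
4. *Scores.* If $\ell<J$, draw $h_\ell$ rows independently from the distribution $w$, and let the score $\hat y_j$ be the average of column $j$ over these rows. If $\ell=J$, let $\hat y=y$.
5. *Rows.* Score the rows by applying Steps 1–4 to $A^T$, with $g=\lceil n/4\rceil$ and the seed column $j_0$.
6. *Elimination.* Delete from $R$ and $S$ all lines marked or drawn in this round. If $\ell<J$, keep the $s_{\ell+1}$ highest-scoring rows and the $s_{\ell+1}$ highest-scoring columns, or all of them if fewer remain. If $\ell=J$, output the $m$ highest-scoring rows $\hat R$ and the $n$ highest-scoring columns $\hat S$, padded arbitrarily if necessary.

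In round $\ell$ we always have $|R|,|S|\le s_\ell$.

**Algorithm 2 (Refinement).** The input is a set $R$ of $m$ rows. Let $a_i\in\mathbb R^N$ be row $i$ of $A$. Set $w_i=1$ for $i\in R$, and repeat the following.

1. Let $y$ be the $w$-weighted mean of the $a_i$. Let $S$ index its $n$ largest coordinates, and put $T=S\cup\hat S$.
2. Let $(\lambda,v)$ be the top eigenpair of $\sum_iw_i(a_i-y)_T(a_i-y)_T^T$. If $\lambda\le4\theta^2$, return $S$.
3. Put $z_i=\langle(a_i-y)_T,v\rangle^2$, and multiply each $w_i$ by $1-z_i/\max\{z_{i'}:w_{i'}>0\}$.

The transposed procedure, with $\hat R$ in place of $\hat S$, maps a set of $n$ columns to a set of $m$ rows.

One *run* consists of Algorithm 1 followed by $2\lceil\log_2L\rceil$ alternating refinements, starting from $\hat R$. The full algorithm makes $O(\log L)$ independent runs and returns the most frequent output.

All steps take polynomial time. In particular, the objective of (3.1) has partial derivatives in $[1-\alpha,1]$ and a minimizer of polynomial norm, so the subgradient method finds $\hat x$. We treat eigendecompositions and convex quadratic programs as exactly solvable.

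Several ingredients are borrowed. Projecting one half of the data onto a subspace learned from the other half comes from [16]. Choosing from a list with a trusted sample is the semi-verified approach of [9]. Step 4 of Algorithm 1 gives the surviving sets a short description, as in the container method [15]. Algorithm 2 is the spectral filter of [11], applied to a changing set of coordinates as in [12].

## 4 Derivation of the Recovery Guarantee

We state the lemmas for the selection of columns. Their transposes hold with the same proofs.

### 4.1 Bounds on the Noise

We use two published results. Let $Z$ be an $a\times b$ matrix with independent centered entries, each of variance at most $\sigma^2$ and confined to an interval of length one. Then
$$\mathbf E\|Z\|=O\big(\sigma\sqrt{a+b}+\sqrt{\log(a+b)}\big),\qquad\Pr\big(\|Z\|>\mathbf E\|Z\|+x\big)\le e^{-x^2/2}. \tag{4.1}$$
See [4, Corollary 3.12 and Remark 3.13] and [8, Theorem 6.10].

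**Lemma 4.1.** *W.h.p. the following statements hold.*

- *(a) $\|E[T,V]\|\le\theta$ for every set $T$ of at most $2m$ rows, and $\|E[U,T]\|\le\theta$ for every set $T$ of at most $2n$ columns.*
- *(b) The average of each column of $E$ over $U$, and of each row of $E$ over $V$, is at most $t_J/4$ in absolute value.*

*Proof.* By (4.1) and (3.2), each inequality in (a) fails with probability at most $e^{-\theta^2/8}$. There are at most $2L^{2(m+n)}$ of them, so a union bound and (3.2) give (a). Hoeffding's inequality and (3.2) give (b). ∎

### 4.2 Existence of an Accurate Candidate

Call a round *regular* if, at its start, both $R\cap B_1$ and $R\cap B_2$ contain at least $g=\lceil m/4\rceil$ rows of $U$.

**Lemma 4.2.** *W.h.p., every regular round $\ell$ has a candidate $y$ with $\|y-\mu_S\|=O(\varepsilon t_\ell\sqrt n)$.*

*Proof.* Condition on the halves and on all marks. These are independent of $A$.

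A *record* is a possible list of the rows and columns drawn before round $\ell$. By (3.4), there are at most $L^{2\sum_{\ell'} h_{\ell'}}\le e^{2\varepsilon n_*}$ records. Fix one, and replay the earlier scores and eliminations using the recorded lines. The resulting sets $R,S$ depend only on entries in the recorded lines, and $A[R,S]$ contains none of these entries. After we condition on them, $R$ and $S$ are fixed and $A[R,S]$ has its original product distribution.

Suppose these sets make the round regular. Let $I$ consist of the first $g$ rows of $U\cap R\cap B_1$, and condition on the other rows of $A[R\cap B_1,S]$. By (3.3),
$$2\sigma^2(|R|+|S|)\le8\varepsilon\tau_\ell^2\le\tau_\ell^2.$$
By (4.1), (3.2) and (3.3), we have $\mathbf E\|E[I,S]\|\le\tau_\ell/2$. Thus $\|E[I,S]\|>\tau_\ell$ has probability at most $e^{-\tau_\ell^2/8}\le e^{-g}$. Lemma 3.1 now shows that, except with probability $2e^{-g}$,
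$$\|E[I,S]\|\le\tau_\ell\qquad\text{and}\qquad\|\mu_S-\Pi\mu_S\|\le3e^7\tau_\ell/\sqrt g.$$

The rows $\mu_S+e$ of $A[U\cap R\cap B_2,S]$ are independent of $\Pi$ and of one another. Given $\Pi$, each satisfies
$$\mathbf E\|\Pi e\|^2\le\sigma^2\operatorname{rank}\Pi\le8\varepsilon\tau_\ell^2/g.$$
By Markov's inequality, one of them has $\|\Pi e\|\le\tau_\ell/\sqrt g$, except with probability $(8\varepsilon)^g\le e^{-g}$.

The average of the rows in $I$ belongs to $\mathcal K$ and lies within $\tau_\ell/\sqrt g$ of $\mu_S$. Projection onto $\mathcal K$ does not increase the distance to this point. Hence some candidate lies within $(3e^7+3)\tau_\ell/\sqrt g=O(\varepsilon t_\ell\sqrt n)$ of $\mu_S$.

The actual run agrees with the replay of its own record. A union bound over rounds and records gives failure probability at most $3(J+1)e^{2\varepsilon n_*-n_*/4}\le L^{-10}$. ∎

### 4.3 Accuracy of the Selected Candidate

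**Lemma 4.3.** *There is an absolute constant $c_0$, independent of $\varepsilon$ and $c$, such that w.h.p. the candidate selected in every regular round $\ell$ satisfies*
$$\|y-\mu_S\|\le c_0\,\varepsilon t_\ell\sqrt n. \tag{4.2}$$

*Proof.* Condition on the halves, the random choices of the earlier rounds, all entries outside row $i_0$, and the entries of row $i_0$ in previously marked columns. This determines $S$ and the candidates. Previously marked columns have been deleted, so the entries $A_{i_0j}$ with $j\in S$ are still independent with means $\mu_j$.

For a candidate $y\in[0,1]^S$, put $\rho_y=\|y-\mu_S\|$ and
$$Z_y=\sum_{j\in S\text{ marked}}\big[(y_j-A_{i_0j})^2-(\mu_j-A_{i_0j})^2\big].$$
Step 3 minimizes $Z_y$. Each bracket has mean $(y_j-\mu_j)^2$ and absolute value at most $\min\{1,2|y_j-\mu_j|\}$. Thus $Z_y$ is a sum of independent terms, with mean $f_\ell\rho_y^2$ and variance at most $4f_\ell\rho_y^2$.

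Let $u=13\log L$. By Bernstein's inequality, except with probability $2e^{-u}$,
$$|Z_y-f_\ell\rho_y^2|\le\sqrt{8f_\ell\rho_y^2u}+\tfrac43u\le\tfrac12f_\ell\rho_y^2+6u.$$
W.h.p. this holds for all candidates in all rounds. The selected candidate then satisfies
$$\rho_y^2\le3\min_{y'}\rho_{y'}^2+24u/f_\ell.$$
Lemma 4.2 and (3.4) bound both terms by $O(\varepsilon^2t_\ell^2n)$. ∎

### 4.4 A Bound on the Number of Lost Lines

Call a column $j\in S$ *spoiled* in round $\ell$ if it is marked or if $|\hat y_j-y_j|>t_\ell/8$. By Hoeffding's inequality and the choice of $h_\ell$, this has probability at most $2f_\ell$, given $A$ and the earlier rounds.

Let $\mathcal G$ be the event that the following statements and their transposes hold:

- each half of the rows contains at least $m/3$ rows of $U$;
- at most $n/100$ columns of $V$ are ever spoiled;
- in each round $\ell$, at most $s_\ell/100$ columns are spoiled.

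Apply Hoeffding's inequality to the first statement and Markov's inequality to the other two. For every fixed $A$, this gives
$$\Pr(\mathcal G\mid A)\ge1-O(\varepsilon)\ge0.9. \tag{4.3}$$

**Lemma 4.4.** *Suppose that $\mathcal G$ and the conclusions of Lemmas 4.1 and 4.3 hold, for both rows and columns. Then $|\hat R\setminus U|\le m/20$ and $|\hat S\setminus V|\le n/20$.*

*Proof.* We show by induction that every round starts with $|U\setminus R|\le m/20$ and $|V\setminus S|\le n/20$. This holds in round $0$. Whenever it holds, the round is regular, because $m/3-m/20\ge g$. So (4.2) applies. Write $t=t_\ell$.

*The estimate is nearly constant on $V$.* The columns in $V$ have the same mean vector. Hence, for $j\in V\cap S$,
$$y_j=q-b+\xi_j,\qquad\xi=E[R,V]^Tw,$$
where $b\ge0$ is the $w$-average of the row gaps. The vector $w$ is a convex combination of uniform distributions on sets of $g$ rows. Lemma 4.1(a) therefore gives
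$$\|\xi\|\le\theta/\sqrt g\le2\varepsilon t_J\sqrt n. \tag{4.4}$$
This bound involves $t_J$ rather than $t$, which will make the losses summable. Combining it with (4.2) gives $b\sqrt{n/2}\le(c_0+2)\varepsilon t\sqrt n$. So $b\le t/8$.

*Counting errors.* Call $j\in S$ *high* if $\hat y_j\ge q-t/2$.

An unspoiled column of $V\cap S$ that is not high has $\xi_j<-t/4$. By (4.4), there are at most $64\varepsilon^2(t_J/t)^2n$ such columns.

An unspoiled high column with gap at least $t$ has $y_j-\mu_j\ge3t/8$. By (4.2), there are at most $8c_0^2\varepsilon^2n\le n/20$ such columns.

*Rounds $\ell<J$.* By (3.3), the number of high columns is at most
$$n+\nu(t)+n/20+s_\ell/100\le s_\ell/4\le s_{\ell+1}.$$
So every high column survives unless it is marked or drawn. A column of $V$ can therefore be lost only by being the seed, being drawn, being spoiled, or being unspoiled and not high. Over all rounds so far, these cases account for at most
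$$1+\varepsilon n+\frac n{100}+64\varepsilon^2n\sum_{i\ge0}4^{-i}\le\frac n{20}$$
columns. The same count for the rows completes the induction.

*Round $J$.* No outside column has gap below $t_J$. So the high columns that are not deleted include all but $n/20$ columns of $V$, and at most $n/20$ others. The set $\hat S$ either contains this set or is contained in it. Since $|\hat S|=|V|$, both cases give $|\hat S\setminus V|\le n/20$. ∎

### 4.5 Contraction of the Remaining Error

**Lemma 4.5.** *Suppose that the conclusion of Lemma 4.1 holds and that $|\hat S\setminus V|\le n/20$. If $|R|=m$ and $d=|R\setminus U|\le m/20$, then Algorithm 2 stops within $m$ passes and returns a set $S$ with*
$$\frac{|S\setminus V|}n\le\frac12\cdot\frac dm.$$

*Proof.* Let $W_1$ and $W_0\le d$ be the current total weights of $R\cap U$ and $R\setminus U$, and put $W=W_0+W_1$. Let $y'$ be the weighted mean of the rows in $R\cap U$. We have $W_1(y'-y)=-\sum_{i\in R\setminus U}w_i(a_i-y)$. By Cauchy–Schwarz,
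$$\|(y'-y)_T\|\le\sqrt{d\lambda}/W_1. \tag{4.5}$$

We claim that $R\cap U$ never loses more weight than $R\setminus U$. While this holds, $W_1\ge m-2d\ge0.9m$. If $\lambda>4\theta^2$, then Lemma 4.1(a) and (4.5) give
$$\sum_{i\in R\cap U}w_iz_i\le\|E[U,T]\|^2+W_1\|(y'-y)_T\|^2\le\theta^2+\frac{d\lambda}{W_1}<\frac\lambda2=\frac12\sum_{i\in R}w_iz_i.$$
So the next pass preserves the claim. Each pass sets a positive weight to zero, so the loop ends within $m$ passes.

Consider the final weights. Let $\pi=w/W$, and let $\bar\pi$ be the uniform distribution on $U$. Since $w_i\le1$,
$$\|\pi-\bar\pi\|^2\le\frac1W+\frac1m-\frac{2W_1}{Wm}=\frac{m-W_1+W_0}{Wm}\le\frac{4d}{m^2}. \tag{4.6}$$
The same bound holds for the normalized weights on $R\cap U$, by taking $W_0=0$.

Let $\bar y$ be the average of all rows in $U$, and put $\rho=\theta\sqrt d/m$. By (4.6) and Lemma 4.1(a), $\|(y'-\bar y)_T\|\le2\rho$. Together with (4.5) and $\lambda\le4\theta^2$, this gives
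$$\|(y-\bar y)_T\|\le5\rho.$$
On $V$, the vector $y-\bar y$ is a constant $-b$ plus $E[R\cup U,V]^T(\pi-\bar\pi)$. The second term has norm at most $2\rho$. Since $|V\cap T|\ge0.95n$, we get $|b|\sqrt{0.95n}\le7\rho$. Therefore
$$\|(y-\bar y)_V\|\le10\rho.$$

Pair the columns $j\in S\setminus V$ with the columns $j'\in V\setminus S$. In each pair $y_j\ge y_{j'}$, whereas $\bar y_{j'}-\bar y_j\ge t_J/2$ by Lemma 4.1(b) and (3.2). So $(y-\bar y)_j^2+(y-\bar y)_{j'}^2\ge t_J^2/8$. Summing over the pairs gives
$$|S\setminus V|\le\frac{8\cdot125\,\rho^2}{t_J^2}=1000\,\varepsilon^2\frac{nd}m\le\frac{nd}{2m}.\qquad∎$$

### 4.6 Completing the Proof of Theorem 2.1

*Part 1.* Suppose that $\mathcal G$ and the conclusions of Lemmas 4.1 and 4.3 hold. Lemma 4.4 gives relative errors of at most $1/20$. By Lemma 4.5, each refinement halves the relative error. So the run ends with exactly $(U,V)$.

The conclusions of Lemmas 4.1 and 4.3 fail with probability $O(L^{-10})$, over $A$ and the random choices of the run. By Markov's inequality, w.h.p. $A$ is such that they fail with conditional probability at most $0.1$. For such $A$, (4.3) shows that each run succeeds with probability at least $0.8$. A majority of $O(\log L)$ independent runs then succeeds w.h.p.

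*Part 2.* Let $R\times S$ be another $m\times n$ submatrix, with $a=|R\setminus U|$ and $b=|S\setminus V|$. It exchanges
$$D=mn-(m-a)(n-b)\ge\max\{an,bm\}\ge(a+b)n_*/2$$
entries of the target for $D$ other entries. Each of these has mean at most $q-c\sqrt{\log L/n_*}$. By Hoeffding's inequality, $R\times S$ has at least as many ones as the target with probability at most
$$\exp(-c^2D\log L/n_*)\le L^{-c^2(a+b)/2}.$$
There are at most $L^{2(a+b)}$ submatrices with given $a$ and $b$. Summing over $a+b\ge1$ finishes the proof. This argument does not use (2.1). ∎

## 5 Proofs of the Lower Bounds

### 5.1 Proof of Theorem 2.2

Let $Z_1$ be the number of zeros in the target. Let $Z_2$ be the number of zeros in the corner $(U_1\cup U_2)\times(V_1\cup V_2)$, and let $Y$ be the number of ones in $A$. We have
$$\mathbf EZ_1=m^2/4,\qquad\mathbf E(Z_2/4-Z_1)=3\delta m^2/4,\qquad\mathbf EY\ge N^2/2.$$
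Since $\delta^2m^2\ge m\ge\sqrt N$, Hoeffding's inequality shows that w.h.p.
$$Z_1\ge m^2/5,\qquad Z_2/4-Z_1\le\delta m^2,\qquad Y\ge N^2/4.$$

The indicator of the target has objective value $m+\gamma Z_1$. Suppose it is optimal. We compare it with two feasible points.

The matrix equal to $1/4$ on the corner and to $0$ elsewhere has value $m/2+\gamma Z_2/4$. This forces $\gamma\ge1/(2\delta m)$.

The matrix $(m^2/Y)A$ pays no penalty. Its nuclear norm is at most $(m^2/Y)\sqrt N\,\|A\|_F\le2m^2/\sqrt N$. This forces $\gamma\le10/\sqrt N$.

Together these bounds give $\delta\ge\sqrt N/(20m)$, contrary to the hypothesis. ∎

### 5.2 Proof of Proposition 2.3

Let $r$ attain the minimum defining $\eta$. Put $N'=m+r$ and $p=q-d_r$. Then $p(1-p)\ge q/4$, which gives (2.3).

Pad the $N'\times N'$ instance with zero rows and columns to size $N\times N$. The padded model has $r$ rows and $r$ columns of gap $d_r$, and its other outside lines have gap $q$. So it belongs to $\mathcal C$. Run the given algorithm and return the densest $m\times m$ submatrix on its list. By the argument for Part 2 in Section 4.6, this is the planted block w.h.p. ∎

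## 6 Conclusions

In the heterogeneous planted submatrix model, efficient recovery is governed by $\max_r r/\delta_{(r)}^2$ rather than by $(M+N)/\delta_{(1)}^2$. The two quantities can differ by a polynomial factor. A single nuclear norm relaxation can be forced to pay the larger one, while a sequence of convex programs pays only the smaller.

The results have three limitations. The optimality statement is conditional on the usual conjecture for one planted block, and it concerns the worst model with a given square profile. The second term of (2.1) has no variance factor, so we claim it is tight only for dense matrices. The constants in the proof are large, and the algorithm has not been tested numerically.

The proof uses the fact that the rows of the target share one mean vector, as do its columns. It remains open whether the same threshold survives an adversary who deletes ones in those lines outside the target.

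## Appendix A: Proof of Lemma 3.1

Rescale so that $\tau=1$. Write $F(G)=\operatorname{Tr}\varphi(G)$ for $G\succeq0$, and put $\lambda_0=\alpha/(1+\alpha)$. Then $\varphi(\lambda)=-\log(1-\lambda)$ for $\lambda\le\lambda_0$, and $\varphi'(\lambda)=\alpha/\lambda$ for $\lambda\ge\lambda_0$. The function $\lambda\varphi'(\lambda)$ is nondecreasing, and
$$\lambda\varphi'(\lambda)\le\alpha,\qquad\varphi'(\lambda)\le1+\lambda\varphi'(\lambda)\le1+\alpha. \tag{A.1}$$
Since $\varphi$ is increasing, $F$ is monotone in the semidefinite order.

### A.1 Convexity and Rank

The function $u\mapsto\varphi(e^u)$ is convex, and it vanishes together with its derivative as $u\to-\infty$. So it is a nonnegative mixture of the functions $(u-b)_+$. For eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, we have
$$\sum_i(\log\lambda_i-b)_+=\max_{0\le j\le d}\big[\log(\lambda_1\cdots\lambda_j)-jb\big].$$
For the matrix $G(x)$, the product $\lambda_1\cdots\lambda_j$ is the maximum of $\det(Q^TG(x)Q)$ over $d\times j$ matrices $Q$ with orthonormal columns. By the Cauchy–Binet formula, each such determinant is a nonnegative combination of exponentials of linear functions of $x$. Its logarithm is therefore convex. This proves that (3.1) is convex.

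Now add $1$ to every coordinate of $\hat x$. The linear term grows by $K$, and $G(\hat x)$ is divided by $e$. Each eigenvalue that was at least $3$ lowers $F$ by $\alpha$, and no eigenvalue raises it. The objective cannot fall by more than $1$, so $\alpha\operatorname{rank}\Pi\le K+1$. Hence $\operatorname{rank}\Pi\le4K/g$.

### A.2 Rank-One Updates

If $vv^T\preceq G$, then $v=G^{1/2}z$ for some $z$ with $\|z\|\le1$. So (A.1) gives
$$v^T\varphi'(G)v\le\alpha,\qquad\|\varphi'(G)v\|^2\le\alpha(1+\alpha). \tag{A.2}$$
Differentiating in $\beta$ and in $v$, and applying (A.2), yields
$$F(G+\beta vv^T)\le F(G+vv^T)+\alpha\log\beta\qquad(\beta\ge1), \tag{A.3}$$
$$|F(G+vv^T)-F(G+uu^T)|\le2(1+\alpha)\|u-v\|. \tag{A.4}$$

We also need the bound
$$F(G+vv^T)\le F(G)-\log\big(1-v^T\varphi'(G)v\big)\qquad\text{if }v^T\varphi'(G)v<1. \tag{A.5}$$
To prove it, we first show that whenever $Z\succeq\mathrm{Id}$ and $Z\succ H\succeq0$,
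$$F(H)\le(1+\alpha)\log\det Z-\log\det(Z-H). \tag{A.6}$$
By continuity we may assume $H\succ0$. Let $\lambda_i$ and $\beta_i$ be the ordered eigenvalues of $H$ and $Z^{-1/2}HZ^{-1/2}$. Then $\beta_i\le\lambda_i$ and $\beta_i<1$, so
$$\varphi(\lambda_i)\le\varphi(\beta_i)+\alpha\log(\lambda_i/\beta_i)\le-\log(1-\beta_i)+\alpha\log(\lambda_i/\beta_i).$$
Summing over $i$ gives (A.6).

Let $Z$ be obtained from $G$ by replacing each eigenvalue $\lambda$ with $\max\{1,\lambda/\lambda_0\}$. Then (A.6) is an equality for $H=G$, and $(Z-G)^{-1}=\varphi'(G)$. Apply (A.6) with this $Z$ and $H=G+vv^T$. The matrix determinant lemma gives (A.5).

### A.3 The Cost of the Noise

Take $I=\{1,\dots,g\}$. For $0\le j\le g$, let $\Psi_j$ be the minimum over $x\ge0$ of
$$\sum_{i\le j}x_i+\sum_{i\notin I}x_i+F\Big(g\mu\mu^T+\sum_{i\le j}e^{-x_i}e_ie_i^T+\sum_{i\notin I}e^{-x_i}a_ia_i^T\Big).$$
Let $G_j$ be the argument of $F$ at a minimizer, chosen as a function of $e_1,\dots,e_j$.

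Each $x_i$ may be increased, so the partial derivatives at the minimizer are nonnegative. Thus each weighted term $vv^T$ in the two sums satisfies $v^T\varphi'(G_j)v\le1$. By (A.2), the term $g\mu\mu^T$ contributes at most $\alpha$ to $\operatorname{Tr}(G_j\varphi'(G_j))$. With (A.1), we obtain
$$\operatorname{Tr}\varphi'(G_j)\le d+\operatorname{Tr}\big(G_j\varphi'(G_j)\big)\le d+K+\alpha\le2(K+d).$$
Therefore $Q_j=e_{j+1}^T\varphi'(G_j)e_{j+1}$ has mean at most $2\sigma^2(K+d)\le1$, given $e_1,\dots,e_j$.

Keep the old weights and give $e_{j+1}$ the weight $1/(1+Q_j)$. By (A.5),
$$\Psi_{j+1}-\Psi_j\le2\log(1+Q_j).$$
It follows that $\mathbf E\exp((\Psi_g-\Psi_0)/2)\le2^g$. By Markov's inequality, except with probability $e^{-g}$,
$$\Psi_g\le\Psi_0+4g. \tag{A.7}$$

### A.4 The Weight Kept on $I$

Assume (A.7) and $\|E_I\|\le1$. For weights $w_i\in(0,1]$ on $I$, put $W=\sum_Iw_i$ and $\bar a=W^{-1}\sum_Iw_ia_i$. Then
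$$W\bar a\bar a^T\preceq\sum_Iw_ia_ia_i^T\preceq W\bar a\bar a^T+\sum_Iw_ie_ie_i^T,\qquad\sqrt W\,\|\bar a-\mu\|\le1. \tag{A.8}$$
The last inequality uses $\sum_I w_i^2\le W$.

Insert a minimizer for $\Psi_g$ into (3.1). By (A.8), (A.4) and $W\le g$, the optimum of (3.1) is at most $\Psi_g+2(1+\alpha)$.

Now let $w_i=e^{-\hat x_i}$. Jensen's inequality gives $\sum_I\hat x_i\ge g\log(g/W)$. By (A.8), (A.4) and (A.3), the objective at $\hat x$ is at least
$$\Psi_0+(g-\alpha)\log(g/W)-2(1+\alpha).$$
Comparing the two bounds and using (A.7), we find
$$\frac g2\log\frac gW\le4g+4(1+\alpha)+1=6g+5\le7g.$$
So $W\ge e^{-14}g$.

Finally, $W\bar a\bar a^T\preceq G(\hat x)$ implies $W\|\bar a-\Pi\bar a\|^2\le3$. With (A.8), this gives
$$\|\mu-\Pi\mu\|\le\frac{\sqrt3+1}{\sqrt W}\le\frac{3e^7}{\sqrt g}.\qquad∎$$
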